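\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{pro}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\remark#1{\medskip\noindent{\bf Remark #1\ }}
\def\pf{\noindent{\it Proof.\ }}
\def\eop{\hfill$\square$\medskip}
\def\tr{\mathrm{tr}}
\def\var{\mathrm{var}}
\def\cov{\mathrm{cov}}
\def\cP{\mathcal P}
\def\cR{\mathcal R}
\def\cN{\mathcal N}
\def\cU{\mathcal U}
\def\cp{\stackrel{p}{\to}}
\def\cd{\stackrel{d}{\to}}

\title{\bf Exact Minimax Power of Tests for High-Dimensional Regression Coefficients with Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We find the exact asymptotic minimax power, over all tests, for testing the coefficients of a normal linear model whose predictors have unknown scales and unknown correlations. If the correlation matrix has condition number at most $\kappa$, the best worst-case power at signal-to-noise ratio $\eta$ is
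\[
\Phi\Big(-z_\alpha+\frac{n\eta}{\sqrt{2d_\kappa}}\Big),\qquad
d_\kappa=\max_{1\le k\le\kappa}\{k^2p-(k-1)^2n\}.
\]
This holds from $p$ proportional to $n$ up to $p=o(n^2)$. It is attained by a scalar-invariant ridge test with an explicit penalty and exact size. The $F$-test is minimax exactly when $\lim p/n\le 1-1/\kappa$. Even then it is asymptotically inadmissible once bounds on the eigenvalues are given, and we find the spectral threshold beyond which it can be improved in every direction. When $p/n\to\infty$, the sum of squared marginal correlations is locally minimax at every well-conditioned correlation matrix. If the predictors are well conditioned only in some unknown units, the detection boundary rises by a factor of order $\sqrt\kappa$.

\vspace{0.2cm}\noindent{\bf Keywords}: $F$-test; High-dimensional data; Least favorable prior; Minimax power; Ridge regression; Scale-invariant.
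\end{abstract}

\section{Introduction}

Genomic studies often ask whether a large group of variables, such as the genes of a pathway, has any effect on a response. In a linear model this is a simultaneous test of $p$ coefficients from $n$ observations. The $F$-test loses power as $p$ approaches $n$ and is undefined beyond that point. Goeman, van de Geer and van Houwelingen (2006) and Zhong and Chen (2011) therefore dropped the inverse sample covariance matrix. Their tests depend on the units of the predictors. Feng (2015) removed this dependence by dividing each predictor by its sample standard deviation, and derived the power of the resulting test.

However, these results do not say how much power is available, or what should replace the inverse covariance matrix. The known optimality results are of three kinds. The first gives detection boundaries for independent or weakly correlated predictors (Ingster, Tsybakov and Verzelen 2010; Arias-Castro, Cand\`es and Plan 2011), or rates without sharp constants (Verzelen 2012; Li, Kim and Wei 2020). Rates cannot separate the tests above, since all of them detect at $\sqrt p/n$ when $p/n$ tends to a limit in $(0,1)$ and the design is well conditioned. The second kind optimizes within a family of statistics. Chen et al.\ (2011) and Li et al.\ (2020) studied ridge versions of Hotelling's test. Liu, Li and Lin (2022) chose the penalty of a ridge-type set test by a minimax criterion, and Robinson and Latimer (2025) found the best spectral shrinker for a random signal. The third kind treats other models exactly. Giri and Kiefer (1964) proved local minimaxity of the classical tests in fixed dimension, and the preprint arXiv:2612.45183 obtains maximin power for a two-sample mean test under a spiked covariance. To our knowledge, the minimax power under the usual assumption of an unknown, well-conditioned covariance has not been determined.

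In this article we determine it (Theorem 1). The optimal test moves from the $F$-test, through ridge tests, to the plug-in form of Feng's test as $p/n$ grows. We then study the two ends of this path for individual correlation matrices. Theorem 2 gives the threshold for uniform improvement of the $F$-test. Theorem 3 shows that for $p\gg n$ the diagonal cannot be improved upon, even by a statistician who knows the covariance matrix up to a term of rank one. Theorem 4 gives the price of not knowing the right units.

All the lower bounds use one mechanism. The signal lies along a single near-collinearity among the predictors that is too weak to be located from the sample. For $p$ proportional to $n$, our prior is the one with which Kiefer and Schwartz (1965) proved the $F$-test admissible, multiplied by a Gaussian factor. This factor makes a ridge test exactly Bayes and moves the prior inside the well-conditioned class.

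Section 2 defines the tests and states the results. Section 3 compares their powers numerically. The proofs are in the Appendix.

\section{Test Statistics}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent, with
\begin{equation}
Y_i=\alpha_0+X_i'\beta+\varepsilon_i,\qquad X_i\sim N_p(\mu,\Sigma),\qquad \varepsilon_i\sim N(0,\sigma^2),
\end{equation}
and $\varepsilon_i$ independent of $X_i$. All parameters are unknown. We test $H_0:\beta=\beta_0$ at a fixed level $\alpha\in(0,1)$. Replacing $Y_i$ by $Y_i-X_i'\beta_0$, we take $\beta_0=0$. Let $D$ be the diagonal part of $\Sigma$ and $R=D^{-1/2}\Sigma D^{-1/2}$. We describe the size and direction of the signal by
\[
\eta=\beta'\Sigma\beta/\sigma^2,\qquad v=R^{1/2}D^{1/2}\beta/(\beta'\Sigma\beta)^{1/2}.
\]
Neither depends on the units, and $\|v\|=1$.

Put $m=n-1$. Applying $m$ orthonormal contrasts to the observations gives an $m\times p$ matrix $X$ with independent $N(0,\Sigma)$ rows and a vector $Y=X\beta+\sigma g$, where $g\sim N(0,I_m)$. Let $z_j$ be the $j$th column of $X$ divided by its length, and let $G=\sum_{j=1}^p z_jz_j'$. Define
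\[
T_\lambda=\frac{Y'A_\lambda Y}{Y'Y},\qquad A_\lambda=G(G+\lambda I)^{-1}\quad(0<\lambda<\infty),
\]
with $A_0$ the projection onto the range of $G$, and $A_\infty=G$. If $\hat R$ is the sample correlation matrix of the predictors and $r$ the vector of their sample correlations with the response, then
\[
T_\lambda=r'(\hat R+\lambda I)^{-1}r,\qquad T_\infty=\|r\|^2 .
\]
Thus $T_0$ gives the $F$-test, and $T_\infty$ is the plug-in form of the $U$-statistic of Feng (2015).

For any symmetric matrix $A$ computed from $X$, the test based on $A$ rejects when $Y'AY/Y'Y$ exceeds the upper $\alpha$ quantile of $g'Ag/g'g$ given $X$. This quantile can be simulated. The size is exactly $\alpha$, whatever the law of the design, unless $A$ is a multiple of $I$. Every such test with $A$ computed from $G$ is scalar-invariant.

We use the following conditions.
\begin{itemize}
\item[(C1)] $p/n\to\gamma\in(0,\infty]$ and $p=o(n^2)$;
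\item[(C2)] the eigenvalues of $R$ lie in a fixed compact subset of $(0,\infty)$.
\end{itemize}
Under (C2), $p=o(n^2)$ is condition (C3) of Feng (2015). All limiting powers will have the form
\[
\pi_n(d,\eta)=\Phi\big(-z_\alpha+n\eta/\sqrt{2d}\big),
\]
where $z_\alpha$ is the upper $\alpha$ quantile of $N(0,1)$. We call $d$ the effective dimension; a smaller $d$ means a more powerful test. If $\gamma<\infty$ and the spectral distribution of $R$ converges to $H$, define $s=s(\lambda)>\lambda$ and $\Gamma\in(0,1)$ by
\begin{equation}\label{s}
\frac\lambda s+\gamma\int\frac{t}{t+s}\,dH(t)=1,\qquad \Gamma=\gamma\int\frac{t^2}{(t+s)^2}\,dH(t).
\end{equation}

\begin{pro}
Assume (C1) and (C2). Along any sequence of parameters with $\beta\ne0$, the power of $T_\lambda$ is $\pi_n(d,\eta)+o(1)$, where
\begin{itemize}
\item[(i)] $d=d_F:=np/(n-p)$, if $\lambda=0$ and $\gamma<1$;
\item[(ii)] $d=n\Gamma(1-\Gamma)^{-1}\{v'R(R+sI)^{-1}v\}^{-2}$, if $0<\lambda<\infty$, $\gamma<\infty$ and the spectral distribution of $R$ converges to $H$;
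\item[(iii)] $d=\tr(R^2)/(v'Rv)^2$, if $\lambda=\infty$.
\end{itemize}
\end{pro}

This proposition is only a tool. For local alternatives, (i) is in Zhong and Chen (2011), (ii) parallels Li et al.\ (2020), and (iii) is the power function that Feng (2015) obtained for his statistic.

For a class $\mathcal S$ of covariance matrices, the minimax power is
\[
\cP_n(\mathcal S,\eta_n)=\sup_\phi\ \inf\{E\phi:\ \Sigma\in\mathcal S,\ \eta\ge\eta_n\}.
\]
The supremum is over all tests, invariant or not, with $E\phi\le\alpha$ whenever $\beta=0$ and $\Sigma\in\mathcal S$. The parameters $\alpha_0,\mu,\sigma$ are unrestricted. In the theorems, $\eta_n$ is an arbitrary positive sequence. Our main result concerns
\[
\cR_\kappa=\{\Sigma:\ \lambda_{\max}(R)\le\kappa\,\lambda_{\min}(R)\},
\]
which puts no restriction on the variances.

\begin{thm}
Assume (C1) and fix $\kappa>1$. Then
\[
\cP_n(\cR_\kappa,\eta_n)=\pi_n(d_\kappa,\eta_n)+o(1),\qquad d_\kappa=\max_{1\le k\le\kappa}\{k^2p-(k-1)^2n\}.
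\]
This power is attained by $T_\lambda$ with
\begin{equation}\label{pen}
\lambda=\max\Big\{\frac{\gamma}{\kappa-1}-\frac1\kappa,\ 0\Big\}\in[0,\infty].
\end{equation}
\end{thm}

\remark 1 There are three regimes. If $\gamma\le1-1/\kappa$, the $F$-test is minimax. If $1-1/\kappa<\gamma<\infty$, a ridge test is minimax and $d_\kappa\sim\kappa^2p-(\kappa-1)^2n$. When moreover $\gamma<1$, we have $\lim d_\kappa/d_F<1$, so this ridge test beats the $F$-test at every $\Sigma\in\cR_\kappa$ and in every direction. If $\gamma=\infty$, then $T_\infty$ is minimax for all $\kappa$ at once.

\medskip
Next we consider individual correlation matrices. Fix $0<a<1<b$, and let $\cR[a,b]$ be the class of $\Sigma$ for which $R$ has all its eigenvalues in $[a,b]$. Call a sequence of correlation matrices $R_0$ {\it interior} if its eigenvalues stay in a compact subset of $(a,b)$. Define the small neighborhood
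\[
\cN(R_0)=\Big\{\Sigma\in\cR[a,b]:\ \mathrm{rank}(\Sigma-R_0)\le1,\ \max_j|\Sigma_{jj}-1|\le p^{-1/2}\Big\}.
\]
Its members have the same limiting spectrum as $R_0$. For a law $H$ on $[a,b]$, put
\[
J(H)=\gamma\int\frac{t}{t-a}\,dH(t)\in(0,\infty].
\]

\begin{thm}
Assume (C1) with $\gamma<1$.
\begin{itemize}
\item[(i)] There is a scalar-invariant test of size $\alpha$, not depending on $H$, with the following property. Along any sequence of parameters in $\cR[a,b]$ for which the spectral distribution of $R$ converges to $H$, its power is at least $\pi_n(c_Hd_F,\eta)-o(1)$. Here $c_H\le1$ for every $H$, and $c_H<1$ if $J(H)>1$.
\item[(ii)] If $R_0$ is interior with limiting spectral distribution $H$, and $J(H)<1$, then $\cP_n(\cN(R_0),\eta_n)=\pi_n(d_F,\eta_n)+o(1)$.
\end{itemize}
\end{thm}

\remark 2 The case $J(H)>1$ occurs for every $a$, $b$ and $\gamma$. Take $R$ block diagonal, with equicorrelated blocks of a large fixed size $L$ and correlation $-(1-a)/(L-1)$. Then $H$ has an atom at $a$, so $J(H)=\infty$. Hence the $F$-test is asymptotically inadmissible on every class $\cR[a,b]$, although it is admissible when $\Sigma$ is unrestricted (Kiefer and Schwartz 1965).

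\begin{thm}
Assume (C1) with $\gamma=\infty$. For every interior sequence $R_0$,
\[
\cP_n(\cN(R_0),\eta_n)=\pi_n\big(\tr(R_0^2)/a^2,\ \eta_n\big)+o(1).
\]
This power is attained by $T_\infty$, which uses none of $R_0$, $a$ and $b$.
\end{thm}

Finally, unit variances need not be the units in which the predictors are best conditioned. The covariance matrices that have condition number at most $\kappa$ in some units form the class
\[
\cU_\kappa=\{\Sigma:\ \Psi/\kappa\preceq\Sigma\preceq\Psi\ \text{for some positive diagonal }\Psi\}\supset\cR_\kappa .
\]
If $\Psi$ were known, the test of Zhong and Chen (2011) applied in those units would have effective dimension at most $\kappa^2p$.

\begin{thm}
Assume (C1) with $\gamma=\infty$, and fix $\kappa>2$. Then
\[
\pi_n\Big(\frac{\kappa(\kappa+1)^2}{4}\,p,\ \eta_n\Big)-o(1)\le\cP_n(\cU_\kappa,\eta_n)\le
\pi_n\Big(\frac{\kappa^2(\sqrt{\kappa-1}-1)^2}{16}\,p,\ \eta_n\Big)+o(1).
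\]
The left side is guaranteed by $T_\infty$.
\end{thm}

\remark 3 Unknown units thus move the detection boundary from order $\kappa\sqrt p/n$ to order $\kappa^{3/2}\sqrt p/n$. For large $\kappa$, no test improves on standardizing by the sample variances by more than a factor $2+o(1)$ in $\eta$. By contrast, Hansen, Ploberger and Tong (2026) found that unknown scales cost nothing in testing a covariance matrix against dense alternatives.

\remark 4 The power results are proved for the normal model only. We do not settle the boundary case $J(H)=1$, the best value of $c_H$, or the exact constant in Theorem 4.

\section{Power Comparison}

Table 1 lists worst-case effective dimensions over $\cR_\kappa$, divided by $p$. They are computed from the limits above and are not simulated. For $T_\infty$ the worst case is $\kappa^2p$ at every $\gamma$. This follows from Proposition 1(iii), with asymptotic equality when $R$ is negatively equicorrelated with condition number $\kappa$ and $v$ is its lowest eigenvector.

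\begin{table}[ht]
\centering
\caption{Limiting worst-case value of $d/p$ over $\cR_\kappa$}
\vspace{0.2cm}
\begin{tabular}{llcccccc}\hline
 & \hfill$\gamma=$ & 0.5 & 0.8 & 0.95 & 1 & 2 & 10\\\hline
any $\kappa$ & $F$-test & 2 & 5 & 20 & -- & -- & --\\
$\kappa=2$ & $T_\infty$ & 4 & 4 & 4 & 4 & 4 & 4\\
 & minimax & 2 & 2.75 & 2.95 & 3 & 3.5 & 3.9\\
$\kappa=10$ & $T_\infty$ & 100 & 100 & 100 & 100 & 100 & 100\\
 & minimax & 2 & 5 & 14.7 & 19 & 59.5 & 91.9\\\hline
\end{tabular}
\end{table}

The gain over both earlier tests is largest near $p=n$. There $d_\kappa=(2\kappa-1)p$, so the signal needed by the minimax test grows like $\sqrt\kappa$, while the signal needed by $T_\infty$ grows like $\kappa$.

\section{Appendix}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The Poincar\'e inequality for a normal vector $Z$ is $\var f(Z)\le\|\var Z\|\,E\|\nabla f(Z)\|^2$. For a symmetric $A$ computed from $X$, put
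\[
B=A-m^{-1}\tr(A)I,\qquad S_n=\frac{m\,Y'BY}{\sqrt2\,\|B\|_F\,Y'Y},\qquad e=\frac{X\beta}{\|X\beta\|}.
\]
The test based on $A$ rejects for large $S_n$. Uniform statements are proved along arbitrary sequences of parameters, passing to subsequences as needed.

\subsection{Proof of Proposition 1}

\begin{lem}
Suppose $\|B\|^2/\|B\|_F^2=O_p(1/m)$. Then
\begin{equation}\label{exp}
\frac{Y'BY}{\sqrt2\,\sigma^2\|B\|_F}=N_n+\{1+o_p(1)\}\frac{m\eta\,e'Be}{\sqrt2\,\|B\|_F}+O_p(\sqrt\eta),\qquad N_n\cd N(0,1),
\end{equation}
where the last two terms vanish if $\beta=0$. If $e'Be/\|B\|_F\ge\{1-o_p(1)\}d^{-1/2}$ for a deterministic $d=o(n^2)$, the power is at least $\pi_n(d,\eta)-o(1)$. If $\sqrt d\,e'Be/\|B\|_F\cp1$, it equals $\pi_n(d,\eta)+o(1)$.
\end{lem}

\pf Given $X$, the variable $N_n=g'Bg/(\sqrt2\|B\|_F)$ is a standardized weighted sum of independent centered $\chi_1^2$ variables. Its largest weight tends to zero in probability, so Lyapunov's theorem applies. We have $\|X\beta\|^2/\sigma^2\sim\eta\chi^2_m$, and the cross term has conditional variance $2\|BX\beta\|^2/(\sigma^2\|B\|_F^2)=O_p(\eta)$. This gives (\ref{exp}).

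The critical value of $S_n$ tends to $z_\alpha$ in probability, and $Y'Y/(m\sigma^2)=(1+\eta)\{1+o_p(1)\}$. Put $\Delta_n=n\eta/\sqrt{2d}$, so that $\eta=o(\Delta_n)$. If $\Delta_n$ has a finite limit, then $\eta\to0$ and the claims follow from (\ref{exp}). If $\Delta_n\to\infty$, then $S_n\ge\{1-o_p(1)\}\Delta_n/(1+\eta)\to\infty$. \eop

{\it Part (i).} Here $\|B\|\le1$, $\|B\|_F^2=p(1-p/m)$ and $e'Be=1-p/m$. Apply Lemma 1.

\medskip
{\it Part (ii).} Let $G_0=XX'/m$ and $S=X'X/m$. Suppose that $\Sigma$ has eigenvalues in a compact subset of $(0,\infty)$ and spectral distribution tending to $H$. We use two known facts. The spectral distribution of $G_0$ converges weakly in probability to a law $F$ with $\int(x+\lambda)^{-1}dF(x)=1/s(\lambda)$ for all $\lambda>0$ (Silverstein 1995). For deterministic unit vectors $u$,
\[
u'\{S(S+\lambda I)^{-1}-\Sigma(\Sigma+sI)^{-1}\}u\cp0
\]
(Rubio and Mestre 2011).

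By (\ref{s}), $d\lambda/ds=1-\Gamma$. Hence $\int(x+\lambda)^{-2}dF=1/\{s^2(1-\Gamma)\}$. Also
\[
e'(G_0+\lambda I)^{-1}e=\beta'S(S+\lambda I)^{-1}\beta/\beta'S\beta .
\]
For $A=I-\lambda(G_0+\lambda I)^{-1}$ and $v_0=\Sigma^{1/2}\beta/\|\Sigma^{1/2}\beta\|$, we therefore get
\begin{equation}\label{rmt}
\frac{\|B\|_F^2}{m}\cp\frac{\lambda^2}{s^2}\,\frac{\Gamma}{1-\Gamma},\qquad
e'Be=\frac\lambda s\,v_0'\Sigma(\Sigma+sI)^{-1}v_0+o_p(1).
\end{equation}
For $T_\lambda$ we may take $\Sigma=R$ by invariance, and then $v_0=v$. The sample variances satisfy $\max_j|\hat\sigma_j^2-1|\cp0$, and $\|G_0\|=O_p(1)$. So $\|G-G_0\|\cp0$, and (\ref{rmt}) holds for $A_\lambda$ too. Lemma 1 gives (ii).

\medskip
{\it Part (iii).} Take $\Sigma=R$, so that $B=G-(p/m)I$. Let $B_1=G_0-(p/m)I$ and $B_0=G_0-m^{-1}\tr(G_0)I$. With $x_j$ the $j$th column of $X$,
\[
B_0-B=\sum_jf(x_j),\qquad f(x)=\Big(\frac{\|x\|^2}{m}-1\Big)\Big(\frac{xx'}{\|x\|^2}-\frac Im\Big).
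\]
The function $f$ is even and has mean zero, so its Hermite expansion has only even degrees $2,4,\dots$. Mehler's formula gives $E\,\tr\{f(x_j)f(x_l)\}\le R_{jl}^2E\|f(x_j)\|_F^2\le2R_{jl}^2/m$. Also $E\|B_1-B_0\|_F^2=2\tr(R^2)/m^2$. Hence $E\|B-B_1\|_F^2=O(p/m)$.

For a unit vector $y$, $m\,y'B_1y$ is a centered weighted sum of $p$ independent $\chi^2_1$ variables with bounded weights. Bernstein's inequality and a $1/4$-net of the sphere give $E\|B_1\|^2=O(p/m)$. Further, $E\|B_1\|_F^2=(1+1/m)\tr(R^2)$, and the Poincar\'e inequality gives $\var\|B_1\|_F\le4\|R\|E\|X\|^2/m^2\to0$. Therefore
\begin{equation}\label{norms}
E\|B\|^2=O(p/m),\qquad \|B\|_F^2/\tr(R^2)\cp1 .
\end{equation}

It remains to show $e'Be=v'Rv+o_p(1)$. Let $x_0=X\beta/(\beta'R\beta)^{1/2}$. Then $h:=e'Ge=\sum_j\hat c_j^2$, where $\hat c_j$ is the sample correlation of $x_j$ and $x_0$. The population correlations satisfy $\sum_jc_j^2=v'Rv$. By Muirhead (1982, Section 5.2),
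\[
E\hat c_j^2=1-\frac{m-1}{m}(1-c_j^2)\,{}_2F_1(1,1;m/2+1;c_j^2).
\]
The hypergeometric factor is convex in $c_j^2$ and increases from $1$ to $m/(m-2)$ on $[0,1]$. So $E\hat c_j^2=1/m+c_j^2\{1+O(1/m)\}$, and $E(e'Be)=Eh-p/m=v'Rv+o(1)$.

As a function of $(x_0,\dots,x_p)$, $h$ has squared gradient at most
\[
4(h+\|B\|^2)\big/\min_{0\le j\le p}\|x_j\|^2 .
\]
The event that this minimum is at least $m/2$ contributes $O(p/m^2)$ to the expectation. Its complement contributes an exponentially small amount, since $h$ and $\|B\|$ are at most $p$. The Poincar\'e inequality gives $\var(h)\to0$. Lemma 1 and (\ref{norms}) finish the proof. \eop

\subsection{Two Least Favorable Priors}

We first make two reductions that apply to every upper bound on $\cP_n$.

The sample means can be ignored. Give $(EX_i,EY_i)$ an independent $N(0,KI)$ prior. Given the other parameters, the sample means are independent of $(X,Y)$, and the total variation distance between their law and $N(0,KI)$ tends to zero as $K\to\infty$ with $n$ fixed. They therefore act only as external randomization.

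Since $\cP_n$ is nondecreasing in $\eta_n$, we may assume that $n\eta_n/\sqrt p$ has a finite positive limit. It is then enough to bound the average power for a null prior and an alternative prior that lie in the class with probability tending to one, with $\eta/\eta_n\cp1$ under the alternative. One applies such a bound to $(1+\epsilon)\eta_n$ and lets $\epsilon\downarrow0$.

\begin{lem}
Let $\gamma<\infty$, and let $k>1$ satisfy $\lambda:=\gamma/(k-1)-1/k\ge0$. There are a null prior and an alternative prior under both of which $\Sigma=I-\theta uu'$, with $u$ uniform on the unit sphere and $\theta\cp1-1/k$. Under the alternative prior, $\eta/\eta_n\cp1$. Every test with average size at most $\alpha+o(1)$ has average power at most $\pi_n\big(k^2p-(k-1)^2n,\ \eta_n\big)+o(1)$.
\end{lem}

\pf Let $A=X(X'X+m\lambda I)^{-1}X'$, and let $c_n$ be the mean of $\tr(A)/m$ when $\Sigma=I$. For the null prior put $\delta=0$, and for the alternative put $\delta^2=\eta_nk/(k-1)$. In both cases put $q=1-\delta^2(1-c_n)$, so that $q\to1$. Given $w\in\mathbb R^p$, let each row $(x,y)$ have density proportional to
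\[
\exp\big[-\tfrac12\{\|x\|^2+qy^2+(w'x-\delta y)^2\}\big].
\]
Its precision matrix has determinant $\ell(w)=q(1+\|w\|^2)+\delta^2$, and
\[
\sigma^2=\frac1{q+\delta^2},\qquad \beta=\sigma^2\delta w,\qquad \Sigma=(I+q\sigma^2ww')^{-1},\qquad \eta=\frac{\delta^2\|w\|^2}{\ell(w)} .
\]
Give $w$ the density proportional to $\ell(w)^{-m/2}\exp(-m\lambda\|w\|^2/2)$. It is integrable for large $n$, because $\lambda=0$ forces $\gamma<1$.

The direction $u=w/\|w\|$ is uniform. The variable $\log\|w\|^2$ has density proportional to $\exp(mf_n/2)$, where $f_n$ is concave and converges locally uniformly to
\[
f(t)=\gamma t-\log(1+e^t)-\lambda e^t .
\]
This function is strictly concave and has its maximum at $e^t=k-1$. Hence $\|w\|^2\cp k-1$, which gives the statements about $\theta$ and $\eta$.

The factor $\ell(w)^{-m/2}$ cancels the normalizing constant of the likelihood, so the integral over $w$ is Gaussian. The marginal density of $(X,Y)$ is proportional to
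\[
\det(X'X+m\lambda I)^{-1/2}\exp\big[-\tfrac12\{\|X\|_F^2+q\|Y\|^2+\delta^2Y'(I-A)Y\}\big].
\]
The likelihood ratio of the two mixtures is thus a constant times $\exp(\delta^2V_n/2)$, where
\[
V_n=Y'(A-c_nI)Y=Y'BY+\{\tr(A)-mc_n\}\|Y\|^2/m .
\]

We claim $\tr(A)-mc_n=O_p(1)$. For $\lambda=0$ it is zero. For $\lambda>0$ and $\Sigma=I$, the squared gradient of $\tr(A)$ in $X$ is $4m^{-1}\lambda^2\tr\{G_0(G_0+\lambda I)^{-4}\}\le4/\lambda$, so the variance is bounded. Replacing $X$ by $X\Sigma^{1/2}$ changes $XX'$ by a matrix of rank one. By interlacing, this changes $\tr(A)$ by at most one, which proves the claim.

Put $d_0=k^2\gamma-(k-1)^2$. If $\lambda>0$, apply (\ref{rmt}) with $H$ the point mass at $1$. Here $v_0=\pm u$ is an eigenvector whose eigenvalue tends to $1/k$, and
\[
s=k\lambda,\qquad \frac{1-\Gamma}{\Gamma}=\frac{d_0}{(k-1)^2},\qquad \frac{1/k}{1/k+s}=\frac{k-1}{d_0}.
\]
So $\sqrt m\,e'Be/\|B\|_F\cp d_0^{-1/2}$. If $\lambda=0$, the same limit follows from part (i) above, since $d_0=\gamma/(1-\gamma)$. In both cases $\|B\|_F^2/m$ tends to the same constant $V>0$ under the two priors.

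By (\ref{exp}), $V_n/\sqrt{2mV}$ converges to $N(0,1)$ under the null mixture and to $N(\Delta,1)$ under the alternative mixture, where $\Delta=\lim\eta_n\sqrt{n/(2d_0)}$. The Neyman--Pearson lemma gives the bound. \eop

The second prior is for $\gamma=\infty$. Fix $a_1>0$. Let $\Sigma_0$ have its eigenvalues in a compact subset of $(a_1,\infty)$, and put $M=\Sigma_0-a_1I$. Let $C$ be $I$ or $\Sigma_0$, and let $\tau^2=O(\sqrt p/n)=o(1)$. Let $\sqrt p\,w$ have independent entries from a fixed symmetric sub-Gaussian law of variance one, conditioned on $1/2\le\|w\|^2\le2$. The conditioning event has probability tending to one. Put $x=Cw$.

Given $w$, let the rows of $(X,Y)$ be centered normal with $\var(Y_i)=1$, $\cov(X_i,Y_i)=\tau x$, and $\var(X_i)$ equal to one of
\[
\Sigma^-=\Sigma_0-\frac{Mxx'M}{x'Mx},\qquad \Sigma^+=\Sigma_0+\tau^2xx' .
\]
In the first case,
\begin{equation}\label{minus}
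a_1I\preceq\Sigma^-\preceq\Sigma_0,\qquad \Sigma^-x=a_1x,\qquad \beta=\frac{\tau x}{a_1},\qquad \eta=\{1+o(1)\}\frac{\tau^2\|x\|^2}{a_1}.
\end{equation}
Let $Q$ be the null law with $\Sigma=\Sigma_0$ and $\sigma=1$.

\begin{lem}
Let $L$ and $\tilde L$ be the likelihood ratios, with respect to $Q$, of two such mixtures. They have the same $\Sigma_0,a_1,C,\tau$, but may differ in the sign and in the law of the entries. Then
\[
E_Q(L\tilde L)=e^{\Delta_n^2}+o(1),\qquad \Delta_n^2=\frac{n^2\tau^4}{2p^2}\tr(N^2),\qquad N=C\Sigma_0^{-1}C .
\]
\end{lem}

\pf Multiply the predictors by $\Sigma_0^{-1/2}$. A row then has covariance $I+W$, where
\[
W=\begin{pmatrix}\pm uu'&c\\c'&0\end{pmatrix},\qquad c=\tau\Sigma_0^{-1/2}x .
\]
For $\Sigma^+$ we have $u=c$. For $\Sigma^-$ we have $u=\Sigma_0^{-1/2}Mx/(x'Mx)^{1/2}$, and $\|u\|^2\le1-a_1/\|\Sigma_0\|$ by (\ref{minus}). So $\|W\|\le\varrho$ for some fixed $\varrho<1$ and all large $n$. A Gaussian integral gives
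\[
E_Q(L\tilde L)=E\det(I-W\tilde W)^{-m/2},
\]
where $W$ and $\tilde W$ are independent.

Put $\zeta=c'\tilde c$, $\xi_1=u'\tilde u$, $\xi_2=u'\tilde c$, $\xi_3=c'\tilde u$, and let $\xi$ be the largest of their absolute values. Factor $W$ through $u$, $c$ and the last coordinate vector. Sylvester's identity gives $\det(I-W\tilde W)=\det(I_3-K)$, where
\[
K=\begin{pmatrix}\pm\xi_1^2&\pm\xi_1\xi_3&\pm\xi_2\\ \xi_2&\zeta&0\\ \pm\xi_1\xi_3&\pm\xi_3^2&\zeta\end{pmatrix}.
\]
This determinant is $1-2\zeta+O(\xi^2)$, and it is at least $(1-\varrho^2)^3$. Therefore
\[
\det(I-W\tilde W)^{-m/2}=\exp\{m\zeta+O(m\xi^2)\},\qquad m\zeta=m\tau^2w'N\tilde w .
\]

Each of the four inner products is bounded by a constant times $|w'N_1\tilde w|$, for some deterministic $N_1$ of bounded norm. Conditioning on $\tilde w$ shows that $\sqrt p\,\xi$ and $m\zeta$ are uniformly sub-Gaussian. Since $m/p\to0$, we have $m\xi^2\cp0$, and the exponential above is bounded in $L^2$.

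Finally, $\|N\tilde w\|^2-\tr(N^2)/p\cp0$ and $\max_j|(N\tilde w)_j|\cp0$. By Lindeberg's theorem given $\tilde w$, $m\zeta$ is asymptotically $N(0,2\Delta_n^2)$. The result follows by uniform integrability. \eop

\subsection{Proof of Theorem 1}

Suppose first that $\gamma<\infty$. The function $k^2\gamma-(k-1)^2$ increases as long as $\gamma/(k-1)-1/k>0$. Its maximizer $k^*$ on $[1,\kappa]$ is thus $\kappa$ if the penalty (\ref{pen}) is positive, and $1/(1-\gamma)$ otherwise.

Apply Lemma 2 with $1<k<k^*$. Since $\max_ju_j^2\cp0$, the correlation matrix of $I-\theta uu'$ has condition number tending to $k<\kappa$. So both priors lie in $\cR_\kappa$ with probability tending to one. Letting $k\uparrow k^*$ gives $\cP_n\le\pi_n(d_\kappa,\eta_n)+o(1)$.

We now show that $T_\lambda$ attains this bound. If $\lambda=0$, then $d_\kappa\sim d_F$ and Proposition 1(i) applies. Let $\lambda>0$, and take any sequence in $\cR_\kappa$. Condition (C2) holds because $\tr R=p$. We may assume that the spectral distribution of $R$ tends to some $H$, which has mean one, and that $\lambda_{\max}(R)\to b_1\ge1$.

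By Jensen's inequality, the left side of the first equation in (\ref{s}), evaluated at $\kappa\lambda$, is at most $1/\kappa+\gamma/(1+\kappa\lambda)=1$. It is decreasing in $s$, so $s\le\kappa\lambda$. Moreover,
\[
\Gamma\le\frac{b_1}{b_1+s}\Big(1-\frac\lambda s\Big),\qquad
v'R(R+sI)^{-1}v\ge\frac{b_1}{b_1+\kappa s}-o(1).
\]
The first inequality gives $\Gamma/(1-\Gamma)\le b_1(s-\lambda)/(s^2+b_1\lambda)$. The Cauchy--Schwarz inequality gives $(b_1+\kappa s)^2\le(b_1\lambda+s^2)(b_1/\lambda+\kappa^2)$. Hence the effective dimension in Proposition 1(ii) satisfies
\begin{align*}
\limsup\frac dn&\le\frac{(s-\lambda)(b_1+\kappa s)^2}{b_1(s^2+b_1\lambda)}
\le(s-\lambda)\Big(\frac1\lambda+\frac{\kappa^2}{b_1}\Big)\\
&\le(\kappa-1)(1+\kappa^2\lambda)=\kappa^2\gamma-(\kappa-1)^2=\lim\frac{d_\kappa}{n}.
\end{align*}

If $\gamma=\infty$, then $d_\kappa\sim\kappa^2p$. Proposition 1(iii) gives $d\le\kappa^2p$ for $T_\infty$ on $\cR_\kappa$. For the converse, use Theorem 3, proved below, with $R_0=I$, $1<b<\kappa$ and $a=b/\kappa$. Then $\cN(I)\subset\cR_\kappa$, and we let $b\downarrow1$. \eop

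\subsection{Proof of Theorem 2}

{\it Part (i).} List the matrices $A_0+\sum_ic_iA_{\lambda_i}$ as $A^{(1)}=A_0,A^{(2)},\dots$. Here the sum is finite, $c_i$ and $\lambda_i>0$ are rational, and $\sum|c_i|\le1/2$. Each of them has $m-p$ zero eigenvalues and $p$ eigenvalues in $[1/2,3/2]$. So $\|B\|^2/\|B\|_F^2=O(1/m)$ uniformly over the list.

Fix one member $A^{(j)}$ and put $s_i=s(\lambda_i)$. By the proof of Proposition 1(ii), $\|B\|_F^2/m$ tends to a constant $V_j>0$, and
\[
e'Be=v'\psi_j(R)v+o_p(1),\qquad \psi_j(t)=1-\gamma+\sum_ic_i\frac{\lambda_i}{s_i}\,\frac{t}{t+s_i}.
\]
Put $\rho_j=\min_{[a,b]}\psi_j/\sqrt{V_j}$, so that $\rho_1^2=(1-\gamma)/\gamma$. Define $\hat\rho_j$ by replacing $\gamma$, $s_i$ and $V_j$ by $p/m$, $m/\tr(G+\lambda_iI)^{-1}$ and $\|B\|_F^2/m$. Then $\hat\rho_j\cp\rho_j$, and
\[
\epsilon_{jn}:=\big(\hat\rho_j-\sqrt m\,e'Be/\|B\|_F\big)_+\cp0 .
\]
Every sequence in $\cR[a,b]$ has a subsequence with a limiting spectrum. So the last convergence is uniform over $\Sigma\in\cR[a,b]$ and $\beta\ne0$. Hence there are integers $j_n\to\infty$ with $\max_{j\le j_n}\epsilon_{jn}\cp0$ uniformly.

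Our test uses the member that maximizes $\hat\rho_j$ over $j\le j_n$. The choice depends only on $G$, so the test is scalar-invariant and has size $\alpha$. For this member, $\sqrt m\,e'Be/\|B\|_F\ge\rho_j-o_p(1)$ for every fixed $j$. By Lemma 1 we may take $c_H=\rho_1^2/\rho_j^2$ for any $j$ with $\rho_j\ge\rho_1$. It remains to find $j$ with $\rho_j>\rho_1$ when $J(H)>1$.

For $s>-a$, put
\[
\omega(s)=\gamma\int\frac{t}{t+s}\,dH(t),\qquad
\varphi_s(t)=\gamma\{1-\omega(s)\}\frac{t}{t+s}-(1-\gamma)\,\omega(s).
\]
Note that $\tr(A_{\lambda_i})/m\cp1-\lambda_i/s_i=\omega(s_i)$ and $A_0A_{\lambda_i}=A_{\lambda_i}$. For $A_0+\epsilon\sum c_iA_{\lambda_i}$ with small rational $\epsilon>0$, it follows that
\[
V_j=\gamma(1-\gamma)+2\epsilon(1-\gamma)\sum_ic_i\,\omega(s_i)+O(\epsilon^2),
\]
and therefore
\[
\frac{\rho_j}{\rho_1}=1+\frac{\epsilon}{\gamma(1-\gamma)}\min_{t\in[a,b]}\sum_ic_i\varphi_{s_i}(t)+O(\epsilon^2).
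\]
So it suffices to show that the span of $\{\varphi_{s(\lambda)}:\lambda>0\text{ rational}\}$ contains a function that is strictly positive on $[a,b]$. Its coefficients can then be taken rational.

Suppose it does not. By the Hahn--Banach and Riesz theorems, there is a probability measure $\nu$ on $[a,b]$ with $\int\varphi_{s(\lambda)}\,d\nu=0$ for all rational $\lambda>0$. The map $s\mapsto\int\varphi_s\,d\nu$ is real analytic on $(-a,\infty)$, and $s(\lambda)$ is continuous and strictly increasing. So the map vanishes identically. But $\omega(0)=\gamma<1<J(H)=\lim_{s\downarrow-a}\omega(s)$, so $\omega(s_0)=1$ for some $s_0\in(-a,0)$. There $\varphi_{s_0}\equiv-(1-\gamma)\ne0$, a contradiction.

\medskip
{\it Part (ii).} The $F$-test attains the stated power. For the converse, apply Lemma 2 with $k=1/(1-\gamma)$, and replace $X$ by $XR_0^{1/2}$. This known bijection changes neither $\eta$ nor the bound, and $k^2p-(k-1)^2n\sim d_F$. The covariance matrix becomes
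\[
\Sigma=R_0-\theta R_0^{1/2}uu'R_0^{1/2}\preceq R_0,\qquad \theta\cp\gamma,
\]
with $\max_j|\Sigma_{jj}-1|=O_p(p^{-1}\log p)$. Choose $a_1>a$ uniformly below the eigenvalues of $R_0$, with $\gamma\int t(t-a_1)^{-1}dH<1$. We have $\Sigma\succeq a_1I$ if and only if
\[
\theta\,u'R_0(R_0-a_1I)^{-1}u\le1 .
\]
The left side tends in probability to $\gamma\int t(t-a_1)^{-1}dH$. So $\Sigma\in\cN(R_0)$ with probability tending to one. \eop

\subsection{Proof of Theorem 3}

On $\cN(R_0)$ we have $\|R-R_0\|_F=O(1)$ and $v'Rv\ge a$. By Proposition 1(iii), $T_\infty$ attains the stated power.

For the converse, choose $a_1>a$ uniformly below the eigenvalues of $R_0$. Use the mixture of Lemma 3 with $\Sigma^-$, normal entries, $\Sigma_0=C=R_0$ and $\tau^2=a_1\eta_np/\tr(R_0^2)$. The diagonal entries of $\Sigma^-$ are uniformly $1+O_p(p^{-1}\log p)$. By (\ref{minus}), $\Sigma^-\in\cN(R_0)$ with probability tending to one, $\eta/\eta_n\cp1$ and $v'Rv\cp a_1$. We may assume that
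\[
\Delta_n=a_1n\eta_n/\sqrt{2\tr(R_0^2)}\to\Delta\in(0,\infty).
\]
By (\ref{exp}) and the proof of Proposition 1(iii), the statistic $S_n$ of $T_\infty$ converges to $N(0,1)$ under $Q$ and to $N(\Delta,1)$ under the mixture. By Lemma 3, $E_QL^2\to e^{\Delta^2}$.

These facts identify $L$, by an argument familiar from Janson (1995). Let $Z\sim N(0,1)$ and $L_\infty=e^{\Delta Z-\Delta^2/2}$. For bounded continuous $f$,
\[
E_Q\{L-f(S_n)\}^2\to e^{\Delta^2}-2Ef(Z+\Delta)+Ef(Z)^2=E\{L_\infty-f(Z)\}^2 .
\]
The right side can be made arbitrarily small, so $L\cd L_\infty$ under $Q$. Also $L$ is uniformly integrable. With $c=e^{\Delta z_\alpha-\Delta^2/2}$, every test of level $\alpha$ under $Q$ satisfies
\[
E_Q(\phi L)\le c\alpha+E_Q(L-c)_+\to\Phi(-z_\alpha+\Delta).
\]
Let $a_1\downarrow a$. \eop

\subsection{Proof of Theorem 4}

For the first inequality we may take $\Psi=I$ by invariance. Then $I/\kappa\preceq D\preceq I$, so $I/\kappa\preceq R\preceq\kappa I$. Also $\Sigma^2\preceq(1+1/\kappa)\Sigma-I/\kappa$. Therefore
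\[
\tr(R^2)=\sum_{j,l}\frac{\Sigma_{jl}^2}{\Sigma_{jj}\Sigma_{ll}}\le\sum_j\frac{(\Sigma^2)_{jj}}{\Sigma_{jj}^2}
\le p\max_y\Big\{\Big(1+\frac1\kappa\Big)y-\frac{y^2}{\kappa}\Big\}=\frac{(\kappa+1)^2}{4\kappa}\,p .
\]
Proposition 1(iii) gives the claim.

For the second inequality, fix $a_1\in(2/\kappa,1)$, then $q>0$, and then $\epsilon\in(0,1)$, such that
\[
1+(1+q^{-1/2})^2<\kappa,\qquad 1+\big(1+\sqrt{\epsilon/q}\big)^2<a_1\kappa .
\]
Let $\ell=\lfloor qp\rfloor$. Let $\Lambda$ be $p\times\ell$ with independent $N(0,1/(2\ell))$ entries, and put $\Sigma_0=I+\Lambda\Lambda'$. The null prior has $\Sigma=\Sigma_0$ and $\sigma=1$. Given $\Lambda$, the alternative is the mixture of Lemma 3 with $\Sigma^-$, $C=I$ and $\tau^2=a_1\eta_n$. The entries of $\sqrt p\,w$ equal $\pm\epsilon^{-1/2}$ with probability $\epsilon/2$ each, and zero otherwise. By (\ref{minus}), $\eta/\eta_n\cp1$.

We check that both priors lie in $\cU_\kappa$. Let $\mathcal J$ be the support of $x=w$, and let $\Psi_{jj}$ equal $a_1\kappa$ on $\mathcal J$ and $\kappa$ elsewhere. For every vector $y$,
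\[
\|\Lambda'y\|^2\le2\|\Lambda_{\mathcal J}\|^2\|y_{\mathcal J}\|^2+2\|\Lambda\|^2\|y_{\mathcal J^c}\|^2,
\]
where $\Lambda_{\mathcal J}$ consists of the rows in $\mathcal J$. An $n_1\times n_2$ standard normal matrix has norm at most $\sqrt{n_1}+\sqrt{n_2}+O_p(1)$. By the choice of $q$ and $\epsilon$, we get $\Psi/\kappa\preceq I\preceq\Sigma_0\preceq\Psi$ with probability tending to one. The matrix $M_1=\Sigma_0-\Psi/\kappa\succeq0$ satisfies $M_1x=Mx$, so
\[
\Sigma^--\Psi/\kappa=M_1-\frac{M_1xx'M_1}{x'M_1x}\succeq0 .
\]
Thus $\Sigma_0$ and $\Sigma^-$ belong to $\cU_\kappa$ with probability tending to one.

Let $\tilde L$ correspond to the mixture with $\Sigma^+$ and normal entries. Three applications of Lemma 3 give $E_Q(L-\tilde L)^2\to0$, uniformly over $\Lambda$ with $\|\Sigma_0\|\le\kappa$. Up to $o(1)$ in total variation, the alternative mixture is therefore the law of $(X,Y)$ with
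\[
X=Z_1+Z_2\Lambda'+\tau Yx',\qquad x\sim N(0,I/p).
\]
Here $Z_1$, $Z_2$ and $Y$ are standard normal arrays of sizes $m\times p$, $m\times\ell$ and $m\times1$, and $Z_1,Z_2,Y,\Lambda,x$ are independent. The null mixture is the case $\tau=0$. Given $(Z_2,Y)$, the columns of $X$ are independent $N\big(0,\,I+W/(2\ell)\big)$, where
\[
W=Z_2Z_2'+(2\ell\tau^2/p)\,YY' .
\]
It is thus enough to bound the power of tests that observe $(Y,W)$.

Use an orthonormal basis whose first vector is $Y/\|Y\|$. For a standard $m\times m$ Wishart matrix with $\ell\ge m$ degrees of freedom, the Schur complement $W_{11}-W_{12}W_{22}^{-1}W_{21}$ is $\chi^2_{\ell-m+1}$ and is independent of $(W_{12},W_{22})$ (Muirhead 1982, Theorem 3.2.10). The alternative only shifts this variable, by $2\ell\tau^2\|Y\|^2/p$. A standardized $\chi^2$ variable converges to $N(0,1)$ in total variation, and the standardized shift is
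\[
\{1+o_p(1)\}\,2a_1\sqrt q\;n\eta_n/\sqrt{2p}.
\]
So no test has average power above $\pi_n\big(p/(4qa_1^2),\eta_n\big)+o(1)$. Let $a_1\downarrow2/\kappa$ and $q\downarrow(\sqrt{\kappa-1}-1)^{-2}$. \eop

\section*{\small References}
{\footnotesize
\begin{description}
\item Arias-Castro, E., Cand\`es, E. J. and Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. {\it The Annals of Statistics}, {\bf 39}, 2533--2556.

\item Chen, L. S., Paul, D., Prentice, R. L. and Wang, P. (2011). A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. {\it Journal of the American Statistical Association}, {\bf 106}, 1345--1360.

\item Feng, L. (2015). Scalar-invariant test for high-dimensional regression coefficients. arXiv:1502.04528.

\item Giri, N. and Kiefer, J. (1964). Local and asymptotic minimax properties of multivariate tests. {\it The Annals of Mathematical Statistics}, {\bf 35}, 21--35.

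\item Goeman, J., van de Geer, S. A. and van Houwelingen, J. C. (2006). Testing against a high dimensional alternative. {\it Journal of the Royal Statistical Society, Ser.\ B}, {\bf 68}, 477--493.

\item Hansen, P. R., Ploberger, W. and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

\item Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. {\it Electronic Journal of Statistics}, {\bf 4}, 1476--1526.

\item Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. {\it Combinatorics, Probability and Computing}, {\bf 4}, 369--405.

\item Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. {\it The Annals of Mathematical Statistics}, {\bf 36}, 747--770.

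\item Li, H., Aue, A., Paul, D., Peng, J. and Wang, P. (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. {\it The Annals of Statistics}, {\bf 48}, 1815--1847.

\item Li, Y., Kim, I. and Wei, Y. (2020). Randomized tests for high-dimensional regression: a more efficient and powerful solution. arXiv:2010.01289.

\item Liu, Y., Li, Z. and Lin, X. (2022). A minimax optimal ridge-type set test for global hypothesis with applications in whole genome sequencing association studies. {\it Journal of the American Statistical Association}, {\bf 117}, 897--908.

\item Muirhead, R. J. (1982). {\it Aspects of Multivariate Statistical Theory}. New York: Wiley.

\item Robinson, B. D. and Latimer, V. (2025). Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.

\item Rubio, F. and Mestre, X. (2011). Spectral convergence for a general class of random matrices. {\it Statistics and Probability Letters}, {\bf 81}, 592--602.

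\item Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. {\it Journal of Multivariate Analysis}, {\bf 55}, 331--339.

\item Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. {\it Electronic Journal of Statistics}, {\bf 6}, 38--90.

\item {\it When does covariance adjustment cost power in high-dimensional two-sample mean tests?} (2027). Preprint, arXiv:2612.45183.

\item Zhong, P. S. and Chen, S. X. (2011). Tests for high-dimensional regression coefficients with factorial designs. {\it Journal of the American Statistical Association}, {\bf 106}, 260--274.
\end{description}}
\end{document}
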